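# CRITICAL MIXING RATES FOR KERNEL DENSITY AND REGRESSION ESTIMATION WITH FUNCTIONAL DATA

Claude

*Autonomous unpublished manuscript*

ABSTRACT: We determine which polynomial rates of strong mixing guarantee the asymptotic normality of centered kernel estimators in a normed space. The responses satisfy a Cramér condition and the smoothing ball has probability $n^{-1/a+o(1)}$, $a>1$. If the probability that two observations fall in the ball does not depend on their indices, as Oliveira assumes, the critical exponent is $(a-1)/(a+1)$. Suppose instead that this probability is only bounded by a multiple of its value under independence, and that the logarithms of the small ball probabilities are almost everywhere equivalent to one regularly varying function of index $-\gamma$. Then normality holds at almost every point for exponents above $\min\{a-1,\frac{a+1}2-\kappa^{-\gamma},2-\kappa^{-\gamma}\}$, where $\kappa$ is a packing constant of the space. For $\gamma>0$, examples show that this value is sharp in $L^p[0,1]$, $1\le p\le2$, and in $C[0,1]$.

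KEYWORDS: functional data, kernel estimation, strong mixing, asymptotic normality, Kottman constant.

AMS SUBJECT CLASSIFICATION (2020): 62G08, 62G20, 60F05, 62R10.

## 1. Introduction

Kernel estimators computed from dependent data often have the same Gaussian limit as under independence. For real observations with mixing coefficients $\alpha(n)=O(n^{-\beta})$, Bosq, Merlevède, Peligrad [1] and El Machkouri [9] give conditions amounting to $\beta>2$. For functional data, the theorems of Masry [11] and the recent ones of Schafgans, Zinde-Walsh [16] also need an exponent larger than 2. Oliveira [12] treated density and regression jointly, writing small ball probabilities as $f(x)\phi(h)$ and linking the mixing rate to the volume parameter $\phi$. When $\phi(h)=n^{-1/a+o(1)}$, his Theorem 4.4 requires $\beta>3a/(a-1)$.

This article finds how far that exponent can be lowered, for these bandwidths and under the Cramér condition of [12]. The answer depends on what is assumed about pairs of observations. In [12] their joint small ball probability is given by an equality that does not involve the indices. We show that the critical exponent is then $(a-1)/(a+1)$, which is always smaller than 1 (Theorems 3.5 and 4.3).

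The proof in [12] uses only an upper bound on the joint probability, and that bound is the usual assumption [11, 16]. Under it the geometry of the space enters. If the logarithms of the small ball probabilities are almost everywhere equivalent to $\log\phi$, and $-\log\phi$ is regularly varying with index $-\gamma$, we prove normality at almost every point whenever $\beta$ exceeds

$$\beta_*(a,\theta)=\min\Big\{a-1,\ \frac{a+1}{2}-\theta,\ 2-\theta\Big\},\qquad \theta=\kappa^{-\gamma},$$

where $\kappa$ is the finite Kottman constant of the space (Theorem 3.3). For $\gamma>0$ and $\beta<\beta_*$ we construct stationary samples in $L^p[0,1]$, $1\le p\le2$, and in $C[0,1]$, for which both estimators miss their usual rate by a power of $n$ at almost every point (Theorem 4.4). At almost every point, their small ball probabilities factor exactly, with a differentiable $\phi$.

For instance, if $\gamma=2$ and $a\ge3$, the critical exponent is $3/2$ in $L^2[0,1]$ and $7/4$ in $C[0,1]$. So the volume parameter alone does not determine it, and summable mixing coefficients are not enough. Sharpness refers to the class of all laws satisfying the assumptions, not to a prescribed marginal law. We do not treat the case where $\beta$ equals the critical exponent.

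Several ideas come from earlier work. Rio [14, Chapter 1] and Viennet [17] weakened the mixing conditions for variance bounds by integrating over $x$. Small bandwidths are known to reduce the effect of dependence for linear processes, see Wu, Mielniczuk [18]. Lemma 3.4 uses the link between normality and uniform integrability, in the spirit of Dehling, Denker, Philipp [6]. Pairwise independence and mixing do not by themselves give a central limit theorem, as Bradley [2] showed. Counterexamples made of rare long episodes go back to Davydov [5]. Finally, our main example places light sets inside very many balls at once. Such overlapping also lies behind the failure of the density theorem in Hilbert space, see Preiss [13] and Cérou, Guyader [4].

## 2. Definitions and assumptions

Let $(X_i,Y_i)$, $i\ge1$, be identically distributed, with $Y_i\ge0$ and $X_i$ in a separable normed space $\mathbf S$. Write $\mu$ for the law of $X_1$, $B(x,h)$ for the closed ball, and $F_x(h)=\mu(B(x,h))$. Let $\phi$ be a positive function tending to 0 at 0. With $h=h_n$ and $K_i=K(\|x-X_i\|/h)$, the estimators are

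$$\widehat f_n(x)=\frac1{n\phi(h)}\sum_{i=1}^nK_i,\qquad \widehat g_n(x)=\frac1{n\phi(h)}\sum_{i=1}^nY_iK_i,\qquad \widehat r_n(x)=\frac{\widehat g_n(x)}{\widehat f_n(x)},$$

with $0/0=0$. We abbreviate $F=F_x(h_n)$. The constant $C$ may change from line to line.

The following five conditions will be called the *basic assumptions*.

**(K1):** $K$ is Borel, bounded, nonnegative, and vanishes outside $[0,1]$.

**(R1):** $r(x)=\mathbb E(Y_1|X_1=x)$ and $g_2(x)=\mathbb E(Y_1^2|X_1=x)$ are continuous.

**(M1):** $\mathbb E(Y_1^l|X_1=x)\le M_1^l\,l!\,g_2(x)$ for some $M_1>0$ and all $l\ge2$.

**(α1):** The strong mixing coefficients of $(X_i,Y_i)$ satisfy $\alpha(n)=O(n^{-\beta})$, with $\beta>0$.

**(H):** $h_n\to0$ and $\phi(h_n)=n^{-1/a+o(1)}$, with $a>1$.

The next conditions, from [12], refer to a point $x$.

**(D1):** $F_x(h)=f(x)\phi(h)$ for all small $h$, with $0<f(x)<\infty$ and $\phi$ differentiable.

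**(D2):** For all small $h$, $\mathrm P(X_i,X_j\in B(x,h))$ has the same value for all $i\ne j$.

**(R2):** $\mathbb E(Y_iY_j|X_i=y,X_j=y')$ and $\mathbb E(Y_j|X_i=y,X_j=y')$, $i\neq j$, are equicontinuous at $(x,x)$, for $y,y'$ in a set of full measure.

Our examples satisfy **(R2)**, but the positive results do not need it. We also use the following versions.

**(D1′):** $\log F_x(h)/\log\phi(h)\to1$ as $h\to0$.

**(D2′):** $\sup_{i\ne j}\mathrm P(X_i,X_j\in B(x,h))=O(F_x(h)^2)$ as $h\to0$.

**(K2′):** $\mathbb EK_1/F_x(h)\to1$ and $\mathbb EK_1^2/F_x(h)\to c_2$ as $h\to0$.

Under **(D1)**, the last condition is assumption (K2) of [12]. Under **(D2)** and mixing, letting $|i-j|\to\infty$ shows that the events $\{X_i\in B(x,h)\}$ are pairwise independent. In particular **(D2′)** holds.

We say that the estimators are *asymptotically normal at $x$* if

$$\frac1{\sqrt{nF}}\sum_{i=1}^n\big(K_i-\mathbb EK_i,\ Y_iK_i-\mathbb EY_iK_i\big)\xrightarrow{d}\mathcal N\left(0,\ c_2\begin{bmatrix}1&r(x)\\ r(x)&g_2(x)\end{bmatrix}\right).\tag{1}$$

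Under **(D1)** this is the conclusion of [12, Theorem 4.4]. By the $\delta$-method it implies

$$\sqrt{nF}\Big(\widehat r_n(x)-\frac{\mathbb E\widehat g_n(x)}{\mathbb E\widehat f_n(x)}\Big)\xrightarrow{d}\mathcal N\big(0,c_2(g_2(x)-r^2(x))\big).$$

For the result at almost every point we need some regularity of $\phi$.

**(V):** There is $\gamma\ge0$ such that $\log\phi(\lambda h)/\log\phi(h)\to\lambda^{-\gamma}$ as $h\to0$, for every $\lambda>0$.

For example, Wiener measure on $C[0,1]$ satisfies **(V)** with $\gamma=2$ and **(D1′)** almost everywhere, by Dereich, Lifshits [8, Theorem 6.1].

Let $\kappa=\kappa(\mathbf S)\in[1,2]$ be the infimum of those $\lambda>1$ for which the subsets of the unit ball with mutual distances greater than $\lambda$ have bounded cardinality. It equals 1 in finite dimension. Otherwise it is the finite version of the constant of Kottman [10], see Castillo, Papini [3].

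**Lemma 2.1.** *We have $\kappa(L^p[0,1])=2^{1/p}$ for $1\le p\le2$, and $\kappa(C[0,1])=2$.*

*Proof:* This is well known. The spaces contain isometric copies of $\ell^p$ and $\ell^1$, respectively, whose unit vectors give the lower bounds. The kernel $|y|^p+|y'|^p-|y-y'|^p$ is positive definite, being the covariance of a fractional Brownian motion. Integrating, $m$ points of the unit ball of $L^p$ satisfy $\sum_{i,j}\|y_i-y_j\|^p\le2m^2$. If their distances exceed $\lambda>2^{1/p}$, then $(m-1)\lambda^p\le2m$, which bounds $m$. ■

We now reduce (1) to a factorization of characteristic functions. Fix $\eta\in(0,1/2)$. Let $N$ be the power of 2 with $N\le n<2N$, and put

$$L=N^{1/a},\qquad d=\lfloor L^{1-\eta}\rfloor,\qquad q=\lfloor L^{1-2\eta}\rfloor .$$

Cut the positive integers into consecutive blocks of lengths $d,q,d,q,\dots$, called large and small. Let $R$ be the least power of 2 with $Rd\ge2N$. For $(s,t)\in\mathbb R^2$ set

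$$\xi_i=(nF)^{-1/2}\big(s+tY_i\mathbf 1_{\{Y_i\le\log^2n\}}\big)K_i\quad(i\le n),\qquad \xi_i=0\quad(i>n).$$

Choose either kind of block. Let $Z_j=\exp(\mathrm i\sum\xi_i)$, the sum being over the $j$-th block of that kind, and

$$\mathcal E_n(x)=\Big|\mathbb E\prod_{j=1}^RZ_j-\prod_{j=1}^R\mathbb EZ_j\Big|.$$

**Lemma 2.2.** *Suppose the basic assumptions hold, and* **(D1′)**, **(D2′)**, **(K2′)** *hold at $x$. If $\mathcal E_n(x)\to0$ for both kinds of blocks and Lebesgue almost every $(s,t)$, then the estimators are asymptotically normal at $x$.*

*Proof:* We have $F=L^{-1+o(1)}$. By **(M1)** and **(R1)**, $\mathbb E(e^{Y_1/(2M_1)}|X_1=y)$ is bounded near $x$. So the truncation changes the vector in (1) by $o(1)$ in mean, and

$$n\operatorname{Var}\xi_1\longrightarrow\sigma^2=c_2\big(s^2+2st\,r(x)+t^2g_2(x)\big).$$

For complex numbers with $|z_i|\le1$, telescoping gives

$$\Big|\prod z_i-1-\sum(z_i-1)\Big|\le\sum_{i<j}|z_i-1||z_j-1|.\tag{2}$$

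Apply this within each block, once to the $e^{\mathrm i\xi_i}$ and once to their expectations. By **(D2′)**, replacing every $\mathbb EZ_j$ by its value under independence changes $\prod\mathbb EZ_j$ by $O(dF\log^4n)=o(1)$.

The $\xi_i$ tend uniformly to zero, and the large blocks contain a proportion $1-o(1)$ of the indices. By the Lindeberg theorem, the characteristic function at $(s,t)$ of the centered vector therefore tends to $e^{-\sigma^2/2}$ for the large blocks, and to 1 for the small ones. Almost everywhere convergence to a characteristic function implies weak convergence, so (1) follows. ■

## 3. Asymptotic normality

For complex variables we write $\operatorname{Cov}(U,U')=\mathbb EUU'-\mathbb EU\,\mathbb EU'$. We use the following covariance inequality, whose constant does not depend on the dimension.

**Lemma 3.1** (Dehling, Philipp [7]). *There is an absolute constant $C$ such that essentially bounded random elements $U,U'$ of a separable real Hilbert space satisfy*

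$$|\mathbb E\langle U,U'\rangle-\langle\mathbb EU,\mathbb EU'\rangle|\le C\,\alpha(\sigma(U),\sigma(U'))\,\|U\|_\infty\|U'\|_\infty .$$

In particular, let $U(x),U'(x)$ be complex random fields on a Borel set $G$, with $\int_G|U|^2d\mu\le w$ and $\int_G|U'|^2d\mu\le w$ almost surely. Multiplying $U$ by a suitable deterministic function of modulus 1 and taking real parts, we get

$$\int_G|\operatorname{Cov}(U(x),U'(x))|\,\mu(dx)\le Cw\,\alpha(\sigma(U),\sigma(U')).\tag{3}$$

To benefit from (3), both fields should be small. Call $(U,U')$ a *pair of order $j$* if

$$U=Z_{k_1}\cdots Z_{k_2}\,(Z_{k_2+1}\cdots Z_{k_3}-1),\qquad U'=(Z_{k_4}\cdots Z_{k_5}-1)\,Z_{k_5+1}\cdots Z_{k_6},$$

where each bracket contains at most $2^j$ factors and $k_4-k_3\ge2^j$. The outer products may be empty. The observations entering $U$ and $U'$ are then at least $2^jq$ apart in time.

**Lemma 3.2.** *There is a list of pairs, whose indices depend only on $R$, such that $\mathcal E_n(x)\le\sum|\operatorname{Cov}(U,U')|$. Their orders satisfy $2^j\le R/2$, and at most $(2j+1)R2^{-j}$ of them have order $j$.*

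*Proof:* Halve $\{1,\dots,R\}$ repeatedly. All factors have modulus at most 1, so $\mathcal E_n(x)\le\sum|\operatorname{Cov}(A,A')|$, where $A,A'$ are the products over the two halves of a dyadic interval. There are $R2^{-m-1}$ terms whose halves have length $2^m$.

For $0\le k\le m$, let $A_k$ be $A$ without its last $2^k-1$ factors, and let $A_{m+1}=1$. Define $A'_l$ in the same way, removing first factors. Then

$$\operatorname{Cov}(A,A')=\sum_{k,l=0}^m\operatorname{Cov}(A_k-A_{k+1},A'_l-A'_{l+1}).$$

The term $(k,l)$ is a pair of order $\max(k,l)$, so order $j\le m$ occurs $2j+1$ times. Summing over $m\ge j$ gives the count. ■

### 3.1. Normality at almost every point.

**Theorem 3.3.** *Suppose the basic assumptions and* **(V)** *hold, and* **(D1′)**, **(D2′)**, **(K2′)** *hold $\mu$-almost everywhere. Put $\theta=\kappa(\mathbf S)^{-\gamma}$. If $\beta>\beta_*(a,\theta)$, the estimators are asymptotically normal at $\mu$-almost every point.*

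*Proof:* Write $\beta_0=a-1$, $\beta_1=(a+1)/2-\theta$ and $\beta_2=2-\theta$. Choose $\tau\in\{0,1,2\}$ with $\beta>\beta_\tau$, and note that $\beta>\tau-1$. Fix $\eta\in(0,1/2)$ with $(4+2\beta)\eta<\beta-\beta_\tau$, and $\lambda>\kappa$ with $\lambda^{-\gamma}\ge\theta-\eta$.

*Step 1. The points influenced by one observation.* Let $G=G_m$ be the set of $x$ such that

$$F_x(h_n)\ge\phi(h_n)^{1+\eta}\quad\text{and}\quad F_x(\lambda h_n)\le\phi(\lambda h_n)^{1-\eta}\qquad\text{for all }n\ge m.$$

These sets increase to a set of full measure, so we may fix $m$. Let $\bar h=\max_{N\le n<2N}h_n$ and $y\in\mathbf S$. A maximal subset of $G\cap B(y,\bar h)$ with distances greater than $\lambda\bar h$ has at most $C$ points. The balls of radius $\lambda\bar h$ around them cover $G\cap B(y,\bar h)$. By **(V)** and **(H)**, for large $N$,

$$\sup_y\mu(G\cap B(y,\bar h))\le C\phi(\lambda\bar h)^{1-\eta}\le L^{-\theta+3\eta}.\tag{4}$$

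*Step 2. A maximal inequality.* Fix $(s,t)$ and a kind of block. Let $n(x)$ be the least $n\in[N,2N)$ maximizing $\mathcal E_n(x)$, and form the fields $Z_j(x)$ with $n=n(x)$. The blocks depend only on $N$. On $G$, for large $N$,

$$|\xi_i|\le\Lambda\mathbf 1_{\{X_i\in B(x,\bar h)\}},\qquad\Lambda=L^{-(a-1)/2+\eta}.$$

Consider a pair of order $j$. Let $H(x)$ count the observations in the bracket of $U$ that fall in $B(x,\bar h)$. Then

$$|U|^2\le\min(4,\,2\Lambda H,\,\Lambda^2H^2),\qquad H\le2^jd,\qquad\int_GH\,d\mu\le2^jd\,L^{-\theta+3\eta},$$

the last bound by (4). Since $d\Lambda\le L^{(3-a)/2}$, each of the three values of $\tau$ gives

$$\int_G|U|^2d\mu\le4\cdot2^{j\tau}L^{\beta_\tau-(a-1)+3\eta}.$$

The same holds for $U'$. Moreover $R\le CL^{a-1+\eta}$ and $\alpha(2^jq)\le C2^{-j\beta}L^{-\beta+2\beta\eta}$. Lemma 3.2 and (3) yield

$$\int_G\max_{N\le n<2N}\mathcal E_n\,d\mu\le CL^{\beta_\tau-\beta+(4+2\beta)\eta}\sum_{j\ge0}(2j+1)2^{j(\tau-1-\beta)}.$$

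*Step 3. Conclusion.* The series converges and the exponent of $L$ is negative. Summing over the powers $N$ of 2 shows that $\mathcal E_n\to0$ almost everywhere on $G$. By Fubini's theorem, for almost every $x$ this holds for almost every $(s,t)$, and Lemma 2.2 applies. ■

The bound (4) is used only at $y=X_i$. So if $F_y(h)\le C\phi(h)$ uniformly over the support of $\mu$, the theorem holds with $\theta=1$. The geometry enters because the factorization in [12] is pointwise.

### 3.2. Normality under (D2).

In this subsection $x$ is fixed. We suppose that the basic assumptions hold, and that **(D1′)**, **(D2)**, **(K2′)** hold at $x$. For an interval $I$ of integers, let $H_I$ count the $i\in I$ with $X_i\in B(x,h_n)$, and let $D_I=H_I-|I|F$. Pairwise independence gives

$$\sigma_I^2:=\mathbb ED_I^2=|I|F(1-F).$$

The next lemma shows that large deviations carry almost none of this variance.

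**Lemma 3.4.** *For all $c,\eta>0$ there is $\delta>0$ such that, for large $n$ and all $I$ with $|I|\le L^c$,*

$$\mathbb E\big[D_I^2\min(1,t|D_I|)\big]\le L^{-\delta}\sigma_I^2,\qquad\text{where } t=L^{-\eta-(c-1)_+/2}.$$

*Proof:* Let $c<1$. If $H_I\le1$ then $|D_I|\le1$, and otherwise $D_I^2\le2H_I(H_I-1)$. So the expectation is at most $t\sigma_I^2+2(|I|F)^2$, which suffices.

For $c\ge1$ we deduce the statement from the one for $c'=c/(1+\beta/2)$. Finitely many such steps reach every $c$. Decreasing $\eta$ strengthens the statement, so we assume $(2+\beta)\eta<\beta c'/2$. Put

$$w=t^2\sigma_I^2=|I|L^{-c-2\eta+o(1)}\le L^{-2\eta+o(1)}.$$

Cut $I$ alternately into pieces of length $\lfloor L^{c'}\rfloor$ and gaps of length $\lfloor L^{c'-\eta}\rfloor$, beginning with a piece and ending with a possibly shorter interval. Let $D'$ be the sum of the $D_P$ over the pieces $P$. The gaps carry a fraction $O(L^{-\eta})$ of the variance. Hence, by the Cauchy-Schwarz inequality,

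$$\mathbb E\cos tD_I-\mathbb E\cos tD'=O(wL^{-\eta/2}).$$

Separating the pieces one at a time, $\mathbb Ee^{\mathrm itD'}$ differs from $\prod_P\mathbb Ee^{\mathrm itD_P}$ by at most

$$C|I|L^{-c'-\beta(c'-\eta)}=wL^{-\beta c'/2+(2+\beta)\eta+o(1)}.$$

By the statement for $c'$, each factor equals $1-\frac12t^2\sigma_P^2(1+O(L^{-\delta}))$. Using (2), we obtain $\mathbb E(1-\cos tD_I)=w/2+O(wL^{-\delta'})$ for some $\delta'>0$. As $\min(y^2,y^4)\le C(y^2/2-1+\cos y)$, it follows that

$$\mathbb E\big[D_I^2\min(1,t^2D_I^2)\big]\le CL^{-\delta'}\sigma_I^2.$$

Another application of the Cauchy-Schwarz inequality completes the step. ■

**Theorem 3.5.** *Suppose the basic assumptions hold, and* **(D1′)**, **(D2)**, **(K2′)** *hold at $x$. If $\beta>(a-1)/(a+1)$, the estimators are asymptotically normal at $x$.*

*Proof:* We may assume $\beta<1$. Put $c_0=\beta(a+1)/2-(a-1)/2\in(0,1)$ and fix $\eta<c_0/9$. For a pair of order $j$, let $\ell=2^{j+1}d\in[L^{1-\eta},4N]$. We prove that, for some $\delta_0>0$ independent of the pair,

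$$|\operatorname{Cov}(U,U')|\le CL^{-\delta_0}\ell/N.\tag{5}$$

Lemma 3.2 then gives $\mathcal E_n(x)=O(L^{-\delta_0}\log^2N)$, and Lemma 2.2 applies.

We have $\alpha(2^jq)\le C\ell^{-\beta}L^\eta$. If $\ell\ge L^{(a+1)/2}$, this is at most $CL^{\eta-c_0}\ell/N$. Since $|U|,|U'|\le2$, (5) follows in this case.

Now let $\ell<L^{(a+1)/2}$. The two brackets span time intervals $I,I'$ of length at most $\ell$. We have $|U|\le\Lambda H_I$ and $|U'|\le\Lambda H_{I'}$, with $\Lambda^2=L^{1+o(1)}/N$. Put $T=\ell L^{-1+4\eta}$.

Apply Lemma 3.4 with $c$ the least multiple of $\eta$ such that $L^c\ge\ell$. Only finitely many values of $c$ occur. For large $n$, the inequality $H_I>T$ implies $D_I\ge H_I/2\ge1/t$. Therefore

$$\mathbb E\big[H_I^2\mathbf 1_{\{H_I>T\}}\big]\le4L^{-\delta}\ell F,\tag{6}$$

and likewise for $I'$.

Split $U$ according to whether $H_I\le T$, and split $U'$ in the same way. The two bounded parts have covariance at most $C\Lambda^2T^2\alpha(2^jq)$. Each of the other three covariances is at most $C\Lambda^2L^{-\delta}\ell F$, by (6) and because $TH_I\le H_I^2$ when $H_I>T$. Thus

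$$|\operatorname{Cov}(U,U')|\le\frac\ell NL^{o(1)}\big(\ell^{1-\beta}L^{-1+9\eta}+L^{-\delta}\big)\le\frac\ell NL^{o(1)}\big(L^{9\eta-c_0}+L^{-\delta}\big),$$

which proves (5). ■

## 4. Samples below the critical rates

In this section $L=n^{1/a}$. Let $Q(V;\Delta)=\sup_y\mathrm P(y\le V\le y+\Delta)$. We quote the Kolmogorov-Rogozin inequality.

**Lemma 4.1** (Rogozin [15]). *There is an absolute constant $C$ such that, for independent real variables $V_m$ and $\Delta>0$,*

$$Q\Big(\sum_mV_m;\Delta\Big)\le C\Big(\sum_m\big(1-Q(V_m;\Delta)\big)\Big)^{-1/2}.$$

Both examples have the following structure. Take integers $\ell_k\ge1$ and a summable sequence $\pi_k\in(0,1)$. Let $W_k(i)$, $k\ge0$, $i\in\mathbb Z$, be independent random elements whose laws do not depend on $i$.

For $k\ge1$, one component of $W_k(i)$ decides, with probability $\pi_k/\ell_k$, that an *episode of level $k$* starts at time $i$. It occupies the times $i,\dots,i+2\ell_k-1$. A level is *active* when one of its episodes is in progress. This has probability at most $2\pi_k$, so finitely many levels are active at each time. The *leading episode* is the most recent one of the highest active level.

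**Lemma 4.2.** *Suppose the observation at time $i$ is a fixed function of $W_0(i)$, of the set of active levels, and of $(W_k(j))_{i-2\ell_k<j\le i}$ for the active levels $k$. Then the observations are stationary and $\alpha(n)\le4\sum_{2\ell_k>n}\pi_k$.*

*Proof:* Recompute the observations at times $i\le0$ after deleting, for each $k$ with $2\ell_k>n$, the episodes of level $k$ starting in $(-4\ell_k,0]$. The probability of any change is at most the stated bound.

For these levels the new past uses $W_k(j)$ only for $j\le-2\ell_k$, and for the other levels only for $j\le0$. The observations at times $i\ge n$ use none of these variables, so they are independent of the new past. ■

### 4.1. Sharpness under (D2).

**Theorem 4.3.** *Let the $X_i$ be independent. Suppose* **(K1)**, **(H)** *hold, and* **(D1′)**, **(K2′)** *hold at $x$. If $0<\beta<(a-1)/(a+1)$, there are stationary responses $Y_i\in\{0,2\}$ for which* **(D2)**, **(R1)**, **(R2)**, **(M1)**, **(α1)** *hold with $r\equiv1$, and such that, for some $\delta>0$,*

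$$n^{-\delta}\sqrt{n\phi(h)}\,|\widehat r_n(x)-1|\longrightarrow\infty\quad\text{in probability.}\tag{7}$$

*Proof:* Take $\ell_k=2^k$ and $\pi_k=2^{-\beta k}$, with episodes independent of the $X_i$. Give each episode a fair sign. Let $Y_i-1$ be the sign of the leading episode, or a new fair sign if no level is active. Lemma 4.2 gives **(α1)**, and the other assumptions are immediate.

Choose $c$ with $(a+1)/2<c<a/(1+\beta)$, and $k$ with $\ell_k=L^{c+o(1)}$. Fix $m$ and consider the first $m$ episodes of level $k$ starting after time 0. With probability tending to 1:

- they end before time $n$, because $\ell_k/\pi_k=o(n)$;
- each leads throughout its duration, because $\sum_{j\ge k}\pi_j\to0$;
- the sum of the $K_i$ over each is at least $\ell_kF$, by Chebyshev's inequality.

Condition on everything except their signs. Lemma 4.1 gives

$$\mathrm P\Big(\Big|\sum_{i\le n}(Y_i-1)K_i\Big|\le\ell_kF/2\Big)\le Cm^{-1/2}+o(1).$$

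Here $m$ is arbitrary, $\ell_kF/\sqrt{nF}=L^{c-(a+1)/2+o(1)}$ and $\sum_{i\le n} K_i=O_{\mathrm P}(nF)$. This proves (7). ■

### 4.2. Failure at almost every point.

**Theorem 4.4.** *Let $\mathbf S$ contain $\ell^p$ isometrically, $1\le p\le2$. Let $\gamma>0$, $\theta=2^{-\gamma/p}$, $a>1$ and $0<\beta<\beta_*(a,\theta)$. There are a stationary sequence $(X_i,Y_i)$ with $Y_i\in\{0,2\}$, a continuously differentiable $\phi$ with $\log_2\phi(h)\sim-h^{-\gamma}/\theta$, and $\delta>0$, with the following properties.*

(a) **(R1)**, **(M1)**, **(α1)** *hold, with $r\equiv1$ and $g_2\equiv2$. Conditions* **(D1)**, **(D2′)**, **(R2)** *hold $\mu$-almost everywhere.*

(b) *Let $K$ satisfy* **(K1)**, *$\inf_{[0,1]}K>0$ and $K(1-)=1$, and let the bandwidths satisfy* **(H)**. *Then, at $\mu$-almost every $x$,* **(K2′)** *and (7) hold, and*

$$n^{-\delta}\sqrt{n\phi(h)}\,|\widehat f_n(x)-\mathbb E\widehat f_n(x)|\longrightarrow\infty\quad\text{in probability.}$$

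By Lemma 2.1, this matches Theorem 3.3 in $L^p[0,1]$, $1\le p\le2$, and, taking $p=1$, in $C[0,1]$.

*Proof:* We embed a tree in $\ell^p$ so that a branch of diameter $2^{1/p}h$ lies within distance $h$ of its root. Near each root we put a very small mass, visited only during episodes. One episode then affects the estimators on a whole branch, whose probability is about $\phi(h)^\theta$, much larger than $\phi(h)$.

*Step 1. The construction.* Choose $b\in(\beta,\beta_*)$ and put $u=(b+2\theta-2)_+$, $v=\frac12(2-2\theta-b)_+$. Then

$$b+2v-u=2-2\theta,\qquad u<\theta,\qquad v+\theta-u<1,\qquad b+u<a-1.\tag{8}$$

Fix $\varepsilon>0$ with $b+u+\varepsilon<a-1$ and $(1+\varepsilon)\beta\le b$. Define

$$\ell_k=\lceil2^{(1+\varepsilon)k/\theta}\rceil,\quad\pi_k=2^{-bk/\theta},\quad\sigma_k=2^{-vk/\theta},\quad u_k=\lfloor uk/\theta\rfloor,\quad\rho_k=\frac1{k(k+1)}.$$

Thus $u_k<k$, $\sum\rho_k=1$, and

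$$\pi_k\sigma_k^22^{u_k}\le2^{-2(1-\theta)k/\theta},\qquad\pi_k\sigma_k\le2^{-(1-\theta)k/\theta}.\tag{9}$$

A *word* $\omega$ is a sequence of letters $\omega_j=(d_j,m_j)\in\{0,1\}^2$, $j\ge1$, with finitely many $m_j=1$. We call $d_j$ a *digit*, and say that position $j$ is *marked* if $m_j=1$. Position $j$ is *muted* if $k\le j<k^2$ for some marked position $k$.

Index the unit vectors of $\ell^p$ by the finite strings of letters, keeping three further vectors to span a copy of $\mathbb R^3$. With $t_j=j^{-p/\gamma}$, put

$$\Phi(\omega)=\sum_{j\text{ not muted}}(t_j-t_{j+1})^{1/p}e_{\omega_1\dots\omega_j}.$$

If $\omega$ and $\omega'$ first differ at position $j$, then

$$\|\Phi(\omega)-\Phi(\omega')\|^p=T_j(\omega)+T_j(\omega'),\qquad T_j(\omega)=\sum_{l\ge j,\ l\text{ not muted}}(t_l-t_{l+1}).\tag{10}$$

In particular $\Phi$ is injective.

Give each episode of level $k$ a uniform *label* in $\{0,1\}^{u_k}$. The word $\omega(i)$ is marked at $k$ if level $k$ is active at time $i$ and a new coin, with success probability $\sigma_k$, succeeds. Its digits begin with the label of the leading episode, if there is one, and continue with new fair digits. Let

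$$X_i=\Phi(\omega(i))+z_i,$$

with $z_i$ independent and uniform on $(0,1)^3$.

Independently of all this, a *signal of level $k$* starts at each time with probability $1/(k\ell_k)$. It lasts $2\ell_k$ steps and has a fair sign. Let $\chi_k(i)$ be the sign of the most recent such signal in progress, or 0 if there is none. With $\zeta_i$ independent and uniform on $(-1,1)$, put

$$Y_i=2\cdot\mathbf 1\Big\{\zeta_i\le\sum_k\rho_km_k(i)\chi_k(i)\Big\}.$$

Then $r\equiv1$, $g_2\equiv2$ and **(M1)** holds. Signals matter only at active levels, so Lemma 4.2 gives $\alpha(n)=O(n^{-b/(1+\varepsilon)})$. This implies **(α1)**.

*Step 2. The factorization.* The marks of $\omega(0)$ are independent, with probabilities in $(0,1)$ bounded by $2\pi_k\sigma_k$. Given all starting times and coins, its digits are independent and fair. So $\omega(0)$ has a product law.

Fix a word $\omega$ and $z\in(0,1)^3$, and let $x=\Phi(\omega)+z$. Such points have full measure. From now on constants may depend on $x$. Choose $k_0$ such that no position $j\ge k_0$ of $\omega$ is marked or muted.

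Let $J=J(h)=h^{-\gamma}/\theta$. Then $t_j\le h^p$ means $j\ge\theta J$, and $2t_j\le h^p$ means $j\ge J$. For $h^p<t_{k_0}$, (10) gives the following property.

(P) If $\|\Phi(\omega')-\Phi(\omega)\|\le h$, then $\omega'$ agrees with $\omega$ at all positions $j<\theta J$. If moreover $\omega'$ has no mark at any position $j\ge\theta J$, they agree at all positions $j<J$.

Let $o$ be the word whose letters are all $(0,0)$, and $\phi_0(h)=\mathrm P(\|\Phi(\omega(0))-\Phi(o)\|\le h)$. For $h^p<t_{k_0}$, the balls around $\Phi(\omega)$ and $\Phi(o)$ each prescribe the first $k_0-1$ letters. Conditionally on those letters they have the same probability, as is seen by flipping later digits. Hence

$$\mathrm P(\|\Phi(\omega(0))-\Phi(\omega)\|\le h)=f(x)\phi_0(h),$$

where $f(x)\in(0,\infty)$ is the ratio of the probabilities of the two initial strings.

Let $c_p$ be the volume of the unit ball of our copy of $\mathbb R^3$. Integrating over $z_0$ gives $F_x(h)=f(x)\phi(h)$ for small $h$, where

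$$\phi(h)=\int_{\|y\|\le h}\phi_0\big((h^p-\|y\|^p)^{1/p}\big)dy=c_p\int(h^p-s^p)_+^{3/p}\,d\phi_0(s).\tag{11}$$

This function is continuously differentiable, since $3/p>1$. So **(D1)** holds.

The signals are symmetric and independent of the $X_i$. For $i\ne j$ we therefore have $\mathbb E(Y_j|X_i,X_j)=1$ and

$$\mathbb E(Y_iY_j|X_i,X_j)=1+\sum_k\rho_k^2m_k(i)m_k(j)\,\mathbb E[\chi_k(i)\chi_k(j)].$$

By (P), the oscillation of this function on $B(x,h)^2$ is at most $\sum_{k\ge\theta J}\rho_k^2$. This proves **(R2)**.

*Step 3. Bounds for one and two observations.* Take $i\ne i'$ and small radii $h\ge h'$, and let $J'=J(h')\ge J$. Let $A$ be the event that $\omega(i)$ has a mark at a position $k\ge\theta J$. Define $A'$ likewise, with $i'$ and $J'$.

By (9), $\mathrm P(A)\le C2^{-(1-\theta)J}$, and similarly for $A'$. Marks at different levels are independent, so

$$\mathrm P(A\cap A')\le C2^{-(1-\theta)(J+J')}+2\sum_{k\ge\theta J'}\pi_k\sigma_k^2\le C2^{-(1-\theta)(J+J')}.$$

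Put $\Psi=2^{-J}+2^{-\theta J}\mathbf 1_A$ and $\Psi'=2^{-J'}+2^{-\theta J'}\mathbf 1_{A'}$. Then $\mathbb E\Psi\le C2^{-J}$ and $\mathbb E\Psi\Psi'\le C2^{-J-J'}$.

Condition on all starting times and coins. By (P), the event $\|\Phi(\omega(i))-\Phi(\omega)\|\le h$ has conditional probability at most $2\Psi$. Conversely, every unmarked word agreeing with $o$ at the positions $j<J$ is counted in $\phi_0(h)$. So $\phi_0(h)$ is of exact order $2^{-J}$. By (11),

$$c_ph^6\phi_0\big((h^p-h^{2p})^{1/p}\big)\le\phi(h)\le c_ph^3\phi_0(h),$$

whence $\log_2\phi(h)\sim-J$. In particular $\phi(sh)/\phi(h)\to0$ for $s<1$. For the kernels in (b), this gives **(K2′)** with $c_2=1$.

Under the same conditioning, the digits of $\omega(i)$ and $\omega(i')$ are independent unless the same episode leads at both times. In the independent case, the probability that their images lie within $h$ and $h'$ of $\Phi(\omega)$, respectively, is at most $4\Psi\Psi'$. A common leading episode of level $k$ multiplies this bound by at most $2^{u_k}$.

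That factor matters only if $u>0$. Then $\sigma_k=1$, so both words are marked at $k$, and (P) forces $k<k_0$ or $k\ge\theta J'$. The first case costs a constant factor. By (9), the second contributes at most

$$C2^{-\theta(J+J')}\sum_{k\ge\theta J'}\pi_k2^{u_k}\le C2^{-J-J'}.$$

The joint probability is thus at most $C\phi_0(h)\phi_0(h')$. Integrating over $z_i$ and $z_{i'}$ as in (11) proves **(D2′)**, and completes (a).

*Step 4. Independent windows.* Let $h=h_n$, and let $k$ be the least integer with $t_k\le h^p-2h^{2p}$. Then $k\sim\theta J$, so $2^{k/\theta}=L^{1+o(1)}$, while $k$ and $1/h$ are $L^{o(1)}$. We take $n$ large, so that $k>k_0$, and write $\ell=\ell_k$.

Suppose that $\omega(i)$ agrees with $\omega$ before position $k$ and is marked at $k$, and that $\|z_i-z\|\le h^2$. Since $t_{k^2}=t_k^2$, (10) gives

$$\|X_i-x\|^p\le t_k+t_k^2+h^{2p}\le h^p.\tag{12}$$

Call a time *good* if its marks below $k_0$ are those of $\omega$, and no level $l\ge k_0$ with $l\ne k$ is active. Requiring also that level $k$ be inactive defines a stationary ergodic sequence of events, which does not depend on $n$ and has some probability $c_x>0$. With $K_0=\inf_{[0,1]}K$, set

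$$\lambda=\sigma_k2^{-(k-1-u_k)}c_ph^6\rho_k=L^{-(v+\theta-u)+o(1)},\qquad\Delta=K_0c_x\ell\lambda/12.$$

By (8), $\ell\lambda\to\infty$ and $F/\lambda\to0$.

Cut $\{1,\dots,n\}$ into $\lfloor n/(3\ell)\rfloor$ windows of length $3\ell$ and a remainder. Let $S_m$ and $V_m$ be the sums of $K_i$ and of $(Y_i-1)K_i$ over window $m$, so that $|V_m|\le S_m$.

Let $\mathcal F$ be generated by the episodes, signals and coins of all levels other than $k$, and by the episodes and signals of level $k$ that start outside the first thirds of the windows. An episode or signal of level $k$ starting in a first third covers the middle third and ends within its window. So, given $\mathcal F$, the windows and the remainder are independent.

Call window $m$ *regular* if the following $\mathcal F$-measurable conditions hold:

1. its middle third contains at least $c_x\ell/2$ good times;
2. it meets no episode or signal of level $k$ that starts outside its first third;
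3. $\mathrm P(S_m>\Delta|\mathcal F)\le1/2$.

The first condition fails with probability $o(1)$, by the ergodic theorem. The second fails with probability at most $5(\pi_k+1/k)$. The third fails with probability at most $2\mathbb ES_m/\Delta=O(F/\lambda)$. By Markov's inequality, at least half of the windows are regular with probability tending to 1.

*Step 5. The spread of the estimators.* Condition on $\mathcal F$ and consider a regular window. With probability at least $\pi_k2^{-u_k}/(Ck)$, exactly one episode and one signal of level $k$ start in its first third, and the label consists of the first $u_k$ digits of $\omega$. Suppose this happens. The episode then leads at every good time of the middle third.

Call such a time $i$ a *hit* if the coin of level $k$ succeeds, the digits at positions $u_k+1,\dots,k-1$ agree with those of $\omega$, $\|z_i-z\|\le h^2$, and

$$\Big|\zeta_i-\sum_{l\ne k}\rho_lm_l(i)\chi_l(i)\Big|<\rho_k.$$

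Hits occur independently, each with probability $\lambda$, and do not depend on the sign of the signal. By Chebyshev's inequality there are at least $c_x\ell\lambda/4$ of them with probability at least $1/2$. At each hit $K_i\ge K_0$, by (12).

Change the sign of the signal from $-1$ to $1$. This leaves the $X_i$ unchanged, decreases no $Y_i$, and increases $Y_i$ by 2 at every hit. So $V_m$ increases by at least $6\Delta$, and for one of the two signs $S_m\ge|V_m|\ge3\Delta$. On the other hand, $|V_m|\le S_m\le\Delta$ with probability at least $1/2$ given $\mathcal F$. Hence, conditionally on $\mathcal F$, both $1-Q(S_m;\Delta)$ and $1-Q(V_m;\Delta)$ are at least $\pi_k2^{-u_k}/(Ck)$.

Put $\nu_n=n\pi_k2^{-u_k}/(k\ell)$. By (8) and the choice of $\varepsilon$,

$$\nu_n=L^{a-1-\varepsilon-b-u+o(1)}\longrightarrow\infty,\qquad\Delta^2\nu_n=L^{a-1+\varepsilon+o(1)}.$$

Let $\Sigma$ be either $\sum_{i\le n}K_i$ or $\sum_{i\le n}(Y_i-1)K_i$. Apply Lemma 4.1 conditionally on $\mathcal F$, and cover a longer interval by intervals of length $\Delta$. This gives

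$$\sup_y\mathrm P\big(|\Sigma-y|\le L^{(a-1)/2+\varepsilon/4}\big)\le o(1)+\frac C{\sqrt{\nu_n}}\Big(1+\frac{L^{(a-1)/2+\varepsilon/4}}\Delta\Big)\longrightarrow0.$$

Finally, $n\phi(h)=L^{a-1+o(1)}$ and $\sum_{i\le n}K_i=O_{\mathrm P}(n\phi(h))$. Both divergences in (b) follow, with $\delta=\varepsilon/(5a)$. ■
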